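# INTERFACE MULTIPLIERS OF THE PROXIMAL ALTERNATING DIRECTION METHOD. STRONG CONVERGENCE FOR SCALAR OBSTACLE PROBLEMS, A COUNTEREXAMPLE FOR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We apply the proximal alternating direction method of multipliers to an elliptic variational inequality split between two Lipschitz subdomains with interface $\Gamma$. The energy is a strongly convex gradient term, whose integrand has a Lipschitz derivative, plus convex terms of order zero, such as obstacles. We assume that a Lagrange multiplier exists in $L^2(\Gamma)$, so that the computed multipliers converge weakly. We show that what holds beyond weak convergence depends on the number of unknown functions. For any finite number, the multipliers converge strongly in $L^q(\Gamma)$ for $1\le q<2$. For one unknown, they converge in $L^2(\Gamma)$ and almost everywhere, and they satisfy the jump inequality of square integrable martingales, with a constant independent of the obstacles. For two unknowns, strong convergence in $L^2(\Gamma)$ can fail, even for the Dirichlet integral on a rectangle with one pointwise convex inequality in each subdomain.

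**Key words:** *alternating direction method, multipliers, domain decomposition, obstacle problems, weak and strong convergence, jump inequality, hysteresis*

**Mathematics Subject Classification:** *65K15, 65N55, 49J40, 47J25, 90C25*

## 1 Introduction

### 1.1 Problem Statement

The following data are fixed.

- $\Omega_1,\Omega_2\subset\mathbb R^N$ are disjoint, bounded, connected Lipschitz domains. Their interface $\Gamma=\partial\Omega_1\cap\partial\Omega_2$ carries the surface measure $\sigma$.
- $m\ge1$ is the number of unknown functions, and $\mathcal Z=L^2(\Gamma;\mathbb R^m)$.
- $\mathcal X_i$ is the space of $v\in H^1(\Omega_i;\mathbb R^m)$ vanishing on a given part of $\partial\Omega_i$ of positive measure. Its norm is $\|\nabla v\|_{L^2}$, and $\mathcal X=\mathcal X_1\times\mathcal X_2$.
- $A_i:\mathcal X_i\to\mathcal Z$ is the trace, and $[v]=A_1v_1-A_2v_2$ is the jump of $v\in\mathcal X$.

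We consider the problem

$$(P)\qquad \min\{f_1(v_1)+f_2(v_2):\ [v]=0\},\qquad f_i=F_i+G_i,$$

under two hypotheses.

**(H1)** The functional $F_i(v)=\int_{\Omega_i}W_i(x,\nabla v)$ is $\alpha$-strongly convex on $\mathcal X_i$, with $\alpha>0$. The integrand is measurable in $x$, and has an $L$-Lipschitz derivative $W_i'$ in its second variable. Moreover $W_i(\cdot,0)\in L^1$ and $W_i'(\cdot,0)\in L^2$.

**(H2)** The functional $G_i$ is closed, convex, proper, and *of order zero*. This means that

$$G_i(u+w)+G_i(v-w)\le G_i(u)+G_i(v)$$

whenever $u,v,w\in\mathcal X_i$ and $w(x)$ lies in the segment $[0,v(x)-u(x)]$ for a.e. $x$.

Hypothesis (H2) holds for continuous linear forms, and for closed proper integrals of convex functions of $v(x)$ over the domain or its boundary. In particular it covers constraints $v(x)\in K(x)$ with $K(x)$ closed and convex, however irregular in $x$. We write $f,F,G$ for the sums over $i=1,2$.

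Attouch and Soueycatt [3] proved that the proximal alternating direction method of multipliers converges weakly in Hilbert spaces whenever a saddle point exists. In their Section 3.2 they apply it to $(P)$ for the Poisson equation. They ask whether the multipliers converge better than weakly in $L^2(\Gamma)$, and they observe that the method also accepts unilateral and bilateral constraints.

For the Poisson equation the iteration is affine, nonexpansive in a suitable Hilbert norm, and asymptotically regular. Norm convergence then follows from Baillon, Bruck and Reich [5]. That argument uses the symmetry of a linear map, which an obstacle destroys. This suggests the following question.

> *Can pointwise constraints in the subdomains keep the interface multipliers oscillating, or make them concentrate, while the subdomain solutions converge in energy?*

Theorem 2.1 shows that oscillation never obstructs norm convergence: the multipliers converge in measure for every $m$. It also excludes concentration when $m=1$, and then bounds the number of fluctuations at the points of $\Gamma$. Theorem 3.1 shows that concentration does occur when $m=2$.

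Let us compare with earlier work. The classical theory of augmented Lagrangian splitting [12] gives weak convergence of the multipliers. Engström and Hansen [11] prove convergence of the subdomain iterates of the related Robin–Robin method for nonlinear equations. Attouch, Briceño-Arias and Combettes [2] obtain strong convergence of the interface multipliers, obstacles included, by using a different algorithm with a Haugazeau projection at each step. Here the algorithm is left unchanged.

Weak convergence without strong convergence was found by Baillon [4] for gradient flows and by Hundal [15] for alternating projections. For the Douglas–Rachford method, see Bùi and Combettes [8] and Bùi, Luo and Wang [9]. These examples use functions or sets designed in an abstract Hilbert space. We borrow from [4, 15] the idea of a slow rotation through an orthonormal sequence. The new point is to produce this rotation with the Dirichlet integral and a pointwise constraint.

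The model for our scalar estimates is the theory of jumps and variation of martingales, due to Lépingle [17] and Bourgain [6]. For iterates of positive linear operators, square functions and maximal inequalities go back to Stein [19]; see also Le Merdy and Xu [16]. These results do not apply to our nonlinear iteration. We test the equations with the play operator of hysteresis theory, whose Lipschitz continuity in total variation is classical [7]. This is in the spirit of the pathwise proofs of Doob's inequalities [1].

### 1.2 Algorithm

Fix $\lambda>0$, $r\ge0$ and $(u_0,z_0)\in\mathcal X\times\mathcal Z$. For $k\ge1$, define

$$
(PADMM)\quad
\begin{cases}
u_{1,k}=\operatorname{argmin}_{v}\big\{f_1(v)+\langle z_{k-1},A_1v\rangle+\frac\lambda2\|A_1v-A_2u_{2,k-1}\|^2+\frac r2\|v-u_{1,k-1}\|^2\big\}\\
u_{2,k}=\operatorname{argmin}_{v}\big\{f_2(v)-\langle z_{k-1},A_2v\rangle+\frac\lambda2\|A_1u_{1,k}-A_2v\|^2+\frac r2\|v-u_{2,k-1}\|^2\big\}\\
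z_k=z_{k-1}+\lambda[u_k].
\end{cases}
$$

The method of [3] corresponds to $r=1/\lambda$, and the classical alternating direction method to $r=0$.

For any sequence, write $\delta a_k=a_k-a_{k-1}$. Introduce the continuous bilinear form

$$B(v,u)=r\langle v,u\rangle+\lambda\langle A_1v_1,A_2u_2\rangle .$$

The optimality conditions provide $\xi_k\in\partial f(u_k)$ such that

$$\langle\xi_k,v\rangle+\langle z_k,[v]\rangle+B(v,\delta u_k)=0\quad\forall v\in\mathcal X,\qquad \delta z_k=\lambda[u_k].\tag{1.1}$$

A pair $(\bar u,\bar z)$ is an *equilibrium* if $[\bar u]=0$ and $\bar u$ minimizes $f+\langle\bar z,[\,\cdot\,]\rangle$. We denote the set of equilibria by $S$.

## 2 Convergence of the Multipliers

For $x\in\Gamma$ and $\varepsilon>0$, let $\mathcal N_\varepsilon(x)$ be the supremum of the integers $n$ for which there are indices $k_1<l_1\le k_2<l_2\le\dots\le k_n<l_n$ with $|z_{l_j}(x)-z_{k_j}(x)|\ge\varepsilon$ for all $j$. Set also

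$$\operatorname{Var}_\rho(x)=\sup_{k_0<k_1<\cdots}\Big(\sum_j|z_{k_j}(x)-z_{k_{j-1}}(x)|^\rho\Big)^{1/\rho}.$$

The letter $C$ denotes constants depending only on the spaces $\mathcal X_i$ and on $\alpha,L,\lambda,r$. They do not depend on $G_1,G_2$.

**Theorem 2.1.** *Assume (H1), (H2) and $S\neq\emptyset$. Let $(u_k,z_k)$ be generated by (PADMM). Take $(\bar u,\bar z)\in S$ and set $E=\|u_0-\bar u\|^2+\|z_0-\bar z\|^2$. Then:*

*i) $\|u_k-\bar u\|=o(k^{-1/2})$, and $z_k$ converges weakly in $\mathcal Z$ to some $z_\infty$ with $(\bar u,z_\infty)\in S$.*

*ii) $z_k\to z_\infty$ strongly in $L^q(\Gamma;\mathbb R^m)$ for every $1\le q<2$.*

*iii) If $m=1$, then $z_k\to z_\infty$ strongly in $L^2(\Gamma)$ and almost everywhere. Moreover,*

$$\int_\Gamma\sup_k|z_k-\bar z|^2\,d\sigma+\sup_{\varepsilon>0}\ \varepsilon^2\!\int_\Gamma\mathcal N_\varepsilon\,d\sigma\le CE,\tag{2.1}$$

*and $\sigma\{\operatorname{Var}_\rho>t\}\le C_\rho E/t^2$ for all $\rho>2$ and $t>0$.*

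**Proof.** Steps a) to c) use only strong convexity, and prove i). The remaining steps insert into (1.1) test functions which depend nonlinearly on the past iterates.

**a) Normalization.** Replace $u_k$, $z_k$, $f$ and $F$ by

$$u_k-\bar u,\qquad z_k-\bar z,\qquad f(\bar u+\cdot)-f(\bar u)+\langle\bar z,[\,\cdot\,]\rangle,\qquad F(\bar u+\cdot)-F(\bar u)-\langle F'(\bar u),\cdot\rangle,$$

and let $G=f-F$ again. This preserves (1.1), (H1) and (H2). The equilibrium is now $(0,0)$. Since $F'(0)=0$, we have $0\in\partial G(0)$. Thus $F$ and $G$ are nonnegative and vanish at $0$, and

$$\xi_k=F'(u_k)+\mu_k,\quad \mu_k\in\partial G(u_k),\qquad |\langle F'(u),w\rangle|\le L\sum_i\int_{\Omega_i}|\nabla u_i|\,|\nabla w_i|.\tag{2.2}$$

**b) Energy estimates.** Set

$$Q(u,z)=r\|u\|^2+\lambda\|A_2u_2\|^2+\tfrac1\lambda\|z\|^2,$$

$$Q_k=Q(u_k,z_k),\qquad V_k=Q(\delta u_k,\delta z_k),\qquad D_k=\langle\xi_k,u_k\rangle.$$

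Take $v=u_k$ in (1.1), and use $A_1u_{1,k}=A_2u_{2,k}+\delta z_k/\lambda$. This gives

$$2D_k+r\|\delta u_k\|^2+\tfrac1\lambda\|\delta z_k+\lambda A_2\delta u_{2,k}\|^2=Q_{k-1}-Q_k.$$

For $k\ge2$, the differences $(\delta u_k,\delta z_k,\delta\xi_k)$ also satisfy the linear relations (1.1), so the same computation applies to them. By strong monotonicity of $\partial f$,

$$2\alpha\|u_k\|^2\le2D_k\le Q_{k-1}-Q_k\quad(k\ge1),\qquad 2\alpha\|\delta u_k\|^2\le V_{k-1}-V_k\quad(k\ge2).\tag{2.3}$$

The first inequality bounds $\sum D_k$ and $\sum\|u_k\|^2$, and hence $\sum V_k$, by $CE$. Multiplying the second by $k$ and summing, we obtain

$$\sum_{k\ge1}\big(D_k+\|u_k\|^2+V_k+k\|\delta u_k\|^2\big)\le CE.\tag{2.4}$$

**c) Weighted estimates.** The conjugate function satisfies $0\le f^*(\xi_k)=D_k-f(u_k)\le D_k$. Since $u_k\in\partial f^*(\xi_k)$, we have for $k\ge2$

$$f^*(\xi_{k-1})-f^*(\xi_k)\ge-\langle\delta\xi_k,u_k\rangle=\tfrac1\lambda\|\delta z_k\|^2+B(u_k,\delta u_k-\delta u_{k-1}).$$

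With $J_k=f^*(\xi_k)+B(u_k,\delta u_k)$, this reads

$$\tfrac1\lambda\|\delta z_k\|^2\le J_{k-1}-J_k+B(\delta u_k,\delta u_{k-1}).$$

By (2.4), $\sum|J_k|\le CE$, and so $\liminf n|J_n|=0$. Multiply the last inequality by $k-1$, sum up to $n$, and let $n\to\infty$ along a suitable subsequence. Together with (2.4), this gives $\sum kV_k\le CE$.

Since $V_k$ is nonincreasing, it follows that $k^2V_k\le CE$ and $k^2V_k\to0$. As $\sqrt Q$ is a seminorm, $Q_{k-1}-Q_k\le2\sqrt{Q_0V_k}$. We insert this in the first inequality of (2.3), and sum the second one with weights $k^2$. The result is

$$\alpha k\|u_k\|^2\le kD_k\le CE,\qquad kD_k\to0,\qquad \sum_{k\ge1}k^2\|\delta u_k\|^2\le CE.\tag{2.5}$$

The graph of $\partial f$ is sequentially closed for strong–weak convergence. Hence, by (1.1), every weak cluster point $z$ of $(z_k)$ satisfies $(0,z)\in S$. Since $Q_k$ converges and $u_k\to0$, the distance from $z_k$ to the chosen multiplier converges, and that multiplier was arbitrary. Opial's lemma [18] gives i).

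From now on, $\tilde v_i$ is the image of $v_i$ under a fixed bounded linear extension operator $\mathcal X_i\to H^1(\mathbb R^N;\mathbb R^m)$. A function of $H^1(\mathbb R^N)$ has the same trace on $\Gamma$ from both sides, and traces commute with Lipschitz maps. We set

$$y_k=\lambda(\tilde u_{1,k}-\tilde u_{2,k}),\qquad U_k=y_1+\dots+y_k,\qquad U_0=0.$$

Then $U_k=z_k-z_0$ on $\Gamma$, and $\|U_k\|_{H^1}\le C\sqrt{kE}$ by (2.4).

**d) An asymptotic inequality.** In this step and the next one, we normalize at $\bar z=z_\infty$, so that $z_k\rightharpoonup0$. Consider the continuous seminorm on $\mathcal Z$

$$\nu(h)=\limsup_k\int_\Gamma|z_k\cdot h|\,d\sigma .$$

We claim that

$$\nu([v])\le2G(v)\qquad\text{for all }v\in\operatorname{dom}G.\tag{2.6}$$

Fix $\varepsilon,R>0$ and $\zeta,\omega\in C_c^\infty(\mathbb R^N;\mathbb R^m)$. Let $\beta(t)=\min(1,t^-/\varepsilon)$, where $t^-=\max(-t,0)$. Let $\Pi_R$ be the projection of $\mathbb R^{2m}$ onto the ball of center $0$ and radius $R$. Define

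$$\theta_k=\beta\big((\zeta+U_k)\cdot\omega\big),\qquad w_k=\theta_k\,\Pi_R(\tilde v_1-\tilde u_{1,k},\ \tilde v_2-\tilde u_{2,k}).$$

The $i$-th component of $w_k$, restricted to $\Omega_i$, lies pointwise in $[0,v_i-u_{i,k}]$. Both factors of $w_k$ are uniformly bounded and belong to $H^1$. Thus $w_k\in\mathcal X$ and $\|w_k\|=O(\sqrt k)$. By (H2),

$$\langle\mu_k,w_k\rangle\le G(u_k+w_k)-G(u_k)\le G(v)-G(v-w_k)\le G(v).$$

Since $\|u_k\|=o(k^{-1/2})$, relations (1.1) and (2.2) give

$$-\langle z_k,[w_k]\rangle\le G(v)+o(1).$$

On $\Gamma$ we have $[w_k]=\theta_kh_k$, where $h_k$ converges in $\mathcal Z$ to the difference $h^R$ of the two components of $\Pi_R(A_1v_1,A_2v_2)$. For real numbers $a,a'$, one has

$$a^-\le-\beta(a')a+\varepsilon+2|a-a'|.$$

Apply this with $a=z_k\cdot[v]$ and $a'=(z_k-z_0+\zeta)\cdot\omega$. Writing $\Lambda=\sup_k\|z_k\|$, and with norms taken in $\mathcal Z$, we get

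$$\limsup_k\int_\Gamma(z_k\cdot[v])^-\le G(v)+\Lambda\|h^R-[v]\|+\varepsilon\sigma(\Gamma)+2\Lambda\|[v]-\omega\|+2\|z_0-\zeta\|\,\|\omega\|.$$

Let $\zeta\to z_0$ and $\omega\to[v]$ in $\mathcal Z$, then $R\to\infty$ and $\varepsilon\to0$. The right-hand side tends to $G(v)$. Since $|a|=a+2a^-$ and $\int_\Gamma z_k\cdot[v]\to0$, this proves (2.6).

**e) Proof of ii).** We have $G(u_j)\le f(u_j)\le D_j$. Therefore (2.6) gives, for $l>n$,

$$\nu(z_n-z_l)\le\lambda\sum_{n<j\le l}\nu([u_j])\le2\lambda\sum_{j>n}D_j .$$

A continuous seminorm is weakly lower semicontinuous. Letting $l\to\infty$ and then $n\to\infty$, we find that $\nu(z_n)\to0$.

Consider the matrices $M_k=z_k\otimes z_k/|z_k|$, with $M_k=0$ where $z_k=0$. They are bounded in $L^2(\Gamma)$. Let $M$ be the weak limit of a subsequence. Since $|M_kh|=|z_k\cdot h|$, we have $\|Mh\|_{L^1}\le\nu(h)$ for all $h\in\mathcal Z$. Along the subsequence,

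$$\int_\Gamma|M|^2=\lim\int_\Gamma M:M_k\le\limsup\|Mz_k\|_{L^1}\le\lim\nu(z_k)=0.$$

Hence the whole sequence $M_k$ tends weakly to $0$, and $\int_\Gamma|z_k|=\int_\Gamma\operatorname{tr}M_k\to0$. Interpolation with the $L^2$ bound gives ii).

**f) The play operator as a test function.** Let $m=1$, and normalize at any equilibrium. Let $I$ be a closed interval containing $0$, possibly unbounded. Define functions of $H^1(\mathbb R^N)$ by $s_0=p_0=0$ and

$$s_k=\operatorname{proj}_I(s_{k-1}+y_k),\qquad q_k=s_{k-1}+y_k-s_k,\qquad p_k=p_{k-1}+q_k=U_k-s_k.$$

Since $I$ contains $s_{k-1}$ and $0$, the value $q_k$ lies between $0$ and $y_k$, and $s_kq_k\ge0$. At almost every point, one of $\nabla s_k$, $\nabla q_k$ vanishes. Consequently

$$|\nabla q_k|+|\nabla s_k|\le|\nabla s_{k-1}|+|\nabla y_k|.\tag{2.7}$$

We share $q_k$ between the two subdomains by setting

$$w_1=\operatorname{median}(0,\ q_k,\ \lambda\tilde u_{1,k}),\qquad w_2=w_1-q_k.$$

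Then $w_i$ lies between $0$ and $\lambda\tilde u_{i,k}$. For $i=1$ this is clear. For $i=2$, consider a point where $q_k>0$. There $w_2=-(q_k-\lambda\tilde u_{1,k}^+)^+$, and $q_k-\lambda\tilde u_{1,k}^+\le-\lambda\tilde u_{2,k}$ because $q_k\le y_k$. The case $q_k<0$ is symmetric, and $w_2=0$ where $q_k=0$.

After restriction, $w=(w_1,w_2)$ belongs to $\mathcal X$ and $[w]=q_k$. By (H2),

$$\langle\mu_k,w/\lambda\rangle\ge G(u_k)-G(u_k-w/\lambda)\ge G(w/\lambda)\ge0 .$$

Put $g_k=|\nabla\tilde u_{1,k}|+|\nabla\tilde u_{2,k}|$. We have $|\nabla w_i|\le|\nabla q_k|+\lambda g_k$ a.e., and $|w_1|\le|\delta z_k|$ on $\Gamma$. Testing (1.1) with $w$ and using (2.2), we obtain

$$\int_\Gamma z_kq_k\le C\int_{\mathbb R^N}(g_k+g_{k-1})(|\nabla q_k|+g_k)+C\|\delta z_k\|\,\|\delta u_k\|.\tag{2.8}$$

To sum these inequalities, introduce

$$R_k=\sum_{j\ge k}\big(|\nabla\delta\tilde u_{1,j}|+|\nabla\delta\tilde u_{2,j}|\big).$$

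This sequence is nonincreasing, and $R_k\ge\max(g_{k-1},g_k)$ a.e. because $u_j\to0$. We use the dual Hardy inequality [13, Theorem 331],

$$\sum_{k\ge1}\Big(\sum_{j\ge k}a_j\Big)^2\le4\sum_{j\ge1}j^2a_j^2\qquad(a_j\ge0).$$

With (2.5), it gives $\int\sum_kR_k^2\le CE$. Multiply (2.7) by $R_k$ and sum by parts. Since $s_0=0$ and $R_k$ is nonincreasing,

$$\sum_{k\le n}R_k|\nabla q_k|\le\sum_{k\le n}R_k|\nabla y_k|\le\lambda\sum_kR_k^2.$$

Thus (2.8) and (2.4) yield $\sum_{k\le n}\int_\Gamma z_kq_k\le CE$.

On $\Gamma$ we have $z_k=z_0+p_k+s_k$. Moreover $\sum_{k\le n}p_kq_k\ge p_n^2/2$ and $z_0p_n\ge-z_0^2-p_n^2/4$. We conclude that

$$\int_\Gamma\Big(\frac{p_n^2}4+\sum_{k\le n}s_kq_k\Big)d\sigma\le CE,\tag{2.9}$$

with $C$ independent of $n$ and $I$.

**g) Proof of iii).** For $I=(-\infty,0]$ we have $p_n=\max_{0\le k\le n}U_k$. For $I=[0,\infty)$ we have $p_n=\min_{0\le k\le n}U_k$. Hence (2.9) shows that $z^*=\sup_k|z_k|$ satisfies $\|z^*\|^2\le CE$.

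For $I=[-\varepsilon/4,\varepsilon/4]$ we have $s_kq_k=\varepsilon|q_k|/4$. Also, $|z_l-z_k|\ge\varepsilon$ implies $|p_l-p_k|\ge\varepsilon/2$. Therefore

$$\varepsilon^2\mathcal N_\varepsilon\le2\varepsilon\sum_k|q_k|=8\sum_ks_kq_k,$$

and (2.1) follows. At almost every $x$, all the numbers $\mathcal N_{1/j}(x)$ are finite, so $z_k(x)$ is a Cauchy sequence. Domination by $z^*$ gives convergence in $L^2(\Gamma)$.

Finally, sort the increments by their dyadic size. On the set $\{z^*\le t\}$ this gives

$$\operatorname{Var}_\rho^\rho\le\sum_{j\in\mathbb Z,\ 2^j\le2t}2^{(j+1)\rho}\mathcal N_{2^j}.$$

For $\rho>2$, the integral of the right-hand side is at most $C_\rho Et^{\rho-2}$. Chebyshev's inequality and $\sigma\{z^*>t\}\le CE/t^2$ complete the proof. □

**Comments**

1. The order $\varepsilon^{-2}$ in (2.1) is optimal, even without obstacles. Take the Dirichlet integral on $(0,\pi)\times(-1,1)$ with zero boundary values, $\Gamma=[0,\pi]\times\{0\}$ and $u_0=0$.

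   The datum $z_0=\sin ns$ produces $z_k=\gamma_n(k)\sin ns$. The only multiplier is $0$, so $\gamma_n(k)\to0$ as $k\to\infty$. The traces are compact, so $\gamma_n(k)\to1$ as $n\to\infty$. Given $J$, we can therefore choose in turn $k_0=0,n_1,k_1,\dots,n_J,k_J$, with $(n_j)$ and $(k_j)$ increasing, so that $\gamma_{n_j}(k)$ is within $1/(8J)$ of $1$ for $k\le k_{j-1}$, and within $1/(8J)$ of $0$ for $k\ge k_j$.

   Start from $z_0=J^{-1/2}\sum_j\sin n_js$, so that $E=\pi/2$, and let $\varepsilon=J^{-1/2}/4$. Then $|z_{k_j}-z_{k_{j-1}}|\ge\varepsilon$ wherever $|\sin n_js|\ge1/2$. Hence $\varepsilon^2\int_\Gamma\mathcal N_\varepsilon\ge\pi/24$, with $\varepsilon$ arbitrarily small.

2. Steps b) and c) are auxiliary. The decrease of $Q_k$ is the basis of the proof in [3], and the decrease of $V_k$ goes back to He and Yuan [14]. Davis and Yin [10] obtain a constraint residual $o(1/k)$ for the classical method with one strongly convex block and a small penalty.

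3. Step f) uses the order of $\mathbb R$ to divide a part of the jump into two admissible variations, one in each subdomain. The next section shows that the conclusion itself fails for systems. We do not know whether almost everywhere convergence holds when $m\ge2$.

## 3 Loss of Strong Convergence for a System

Let $\Omega=(-1,2)\times(-1,1)$, with horizontal coordinate $s$. Let $\Omega_1$ and $\Omega_2$ be its upper and lower halves, and impose zero values on $\partial\Omega$. We take $m=2$, and write the unknown as $(p,c)$. Let $F_i(v)=\frac12\int_{\Omega_i}|\nabla v|^2$, and let $G_1,G_2$ be the indicator functions of the constraints

$$p\ge\varphi(s,c)\ \text{ a.e. in }\Omega_1,\qquad p\le0\ \text{ a.e. in }\Omega_2.\tag{3.1}$$

Suppose that $\varphi$ is continuous, convex in $c$, and that $\varphi(s,0)=0$. Then (H1) and (H2) hold, the solution of $(P)$ is $0$, and $(0,0)\in S$.

**Theorem 3.1.** *There is a locally Lipschitz function $\varphi$, convex in its second variable and with $\varphi(s,0)=0$, which has the following property. For all $\lambda>0$, $r\ge0$ and $\gamma<1$, there is a smooth $z_0$ with $\|z_0\|=1$ such that the multipliers generated by (PADMM) from $(0,z_0)$ satisfy*

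$$\lim_{k\to\infty}\|z_k-z_\infty\|_{L^2(\Gamma)}\ge\gamma,$$

*where $z_\infty$ is their weak limit.*

**Proof.** We move the first component of the multiplier through bumps $b_1,b_2,\dots$ with disjoint supports. These bumps are orthogonal in $L^2$, yet their squares are almost equal as linear forms on $H^1$. The second unknown $c$ therefore has nearly the same average on two consecutive bumps. This lets a pointwise constraint couple them.

**a) The bumps.** Fix $\omega\in C_c^\infty(1/3,2/3)$ with $\omega\ge0$ and $\int\omega^2=1$. For the $2^j$ intervals $I=[s_I,s_I+3^{-j}]$ of generation $j$ in the construction of the triadic Cantor set, put

$$\omega_j(s)=(3/2)^{j/2}\sum_I\omega\big(3^j(s-s_I)\big).$$

These functions have disjoint supports, and $\int\omega_j^2=1$.

On each interval $I$ of generation $j$, both $\omega_j^2$ and $\omega_{j+1}^2$ have mass $2^{-j}$. Rescale the square $I\times(0,3^{-j})$ to the unit square, which preserves the Dirichlet integral. The trace and Poincaré inequalities give, for $c\in H^1(\Omega_1)$,

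$$\Big|\int_I(\omega_j^2-\omega_{j+1}^2)\,c\,ds\Big|\le C2^{-j}\|\nabla c\|_{L^2(I\times(0,3^{-j}))}.$$

The sum over $I$ is at most $C2^{-j/2}\|\nabla c\|_{L^2(\Omega_1)}$, which is summable in $j$.

For $n\ge1$, set

$$L_n=2^n,\qquad\varepsilon_n=4^{-n},\qquad\eta_n=\varepsilon_n^{2L_n+2}.$$

By the preceding estimate, there is a subsequence $b_n=\omega_{j_n}$ such that

$$\Big|\int(b_n^2-b_{n+1}^2)\,c\,ds\Big|\le\eta_n\|\nabla c\|_{L^2(\Omega_1)}.\tag{3.2}$$

Then choose $\kappa_n\in(0,1]$ such that

$$\kappa_{n+1}\le\eta_n\kappa_n,\qquad\kappa_n\big(\|b_n\|_{C^1}+\|b_{n+1}\|_{C^1}\big)\le2^{-n}.\tag{3.3}$$

**b) The constraint.** For $0\le l\le L_n$, let

$$t_{n,l}=\kappa_n\varepsilon_n^{2l+1},\qquad\theta_{n,l}=\frac{l\pi}{2L_n},$$

$$e_{n,l}=\cos\theta_{n,l}\,b_n+\sin\theta_{n,l}\,b_{n+1},\qquad e'_{n,l}=-\sin\theta_{n,l}\,b_n+\cos\theta_{n,l}\,b_{n+1}.$$

Note that $\kappa_{n+1}\le t_{n,L_n}$.

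Let $\vartheta_n$ be the nonincreasing step function equal to $\theta_{n,l}$ on $(t_{n,l+1},t_{n,l}]$ for $0\le l<L_n$. It is extended by $0$ to the right of these intervals, and by $\pi/2$ to their left. Define

$$\psi_n(t)=-\kappa_n\int_0^t\sin\vartheta_n,\qquad \hat\psi_n(t)=\kappa_n\int_0^t\cos\vartheta_n .$$

Both functions are convex and $\kappa_n$-Lipschitz. Moreover $\psi_n\ge-\kappa_n^2$ and $\hat\psi_n\ge0$. We set

$$\varphi_n(s,t)=\psi_n(t)b_n(s)+\hat\psi_n(t)b_{n+1}(s),\qquad\varphi=\sum_{n\ge1}\varphi_n.$$

By (3.3), $\varphi_n$ is $2^{-n}$-Lipschitz in $t$, and $\|\varphi_n(\cdot,t)\|_{C^1}\le2^{-n}|t|$. Thus $\varphi$ is locally Lipschitz, convex in $t$, and zero at $t=0$.

Start from $u_0=0$ and $z_0=(b_{n_0},0)$, where $n_0$ will be chosen at the end. We use the estimates of Section 2 at the equilibrium $(0,0)$. Then $E=1$, and (2.3) gives $\|z_k\|\le1$. The constants below depend only on $\lambda$ and $r$.

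Let $\zeta_k$ be the first component of $z_k$. We observe it at the times

$$k_{n,l}=\big\lceil(\varepsilon_n\kappa_nt_{n,l})^{-1}\big\rceil\le2(\varepsilon_n\kappa_nt_{n,l})^{-1},\qquad0\le l<L_n.$$

These times are nondecreasing for the lexicographic order on $(n,l)$.

**c) The multiplier does not lag behind.** We claim that

$$\langle\zeta_{k_{n,l}},e'_{n,l}\rangle\ge-C\varepsilon_n.\tag{3.4}$$

If $v\in\mathcal X$ satisfies (3.1), the subgradient inequality gives $\frac12\|v\|^2\ge\langle\xi_k,v\rangle-D_k$. By (1.1) and (2.5), it follows that

$$\langle z_k,[v]\rangle\ge-\|v\|^2-C/k.\tag{3.5}$$

Let $t=t_{n,l}$ and $P=\sum_{j\ge n}\varphi_j(\cdot,t)$. For $j<n$ we have $0<t\le t_{j,L_j}$, and so $\varphi_j(\cdot,t)=-\kappa_jtb_j\le0$. Hence $P\ge\varphi(\cdot,t)$. Also $\|P\|_{C^1}\le t$, and $P$ is supported in $[0,1]$.

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]\times\{0\}$. Take

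$$v_1=(\chi P,\ \chi t),\qquad v_2=(0,\ \chi t).$$

By convexity, $\varphi(s,\chi t)\le\chi\varphi(s,t)\le\chi P$, so $v$ satisfies (3.1). Its second component has no jump, so $[v]=(P,0)$. Finally $\|v\|\le Ct$ and $t\le\varepsilon_n\kappa_n$. At $k=k_{n,l}$, inequality (3.5) therefore gives

$$\langle\zeta_k,P\rangle\ge-C\varepsilon_n\kappa_nt.$$

The derivative $\partial_t\varphi_j$ has norm $\kappa_j$ in $L^2(\Gamma)$, and $\partial_t\varphi_n=\kappa_ne'_{n,l}$ on $(t_{n,l+1},t_{n,l})$. Thus

$$\|P-\kappa_nt\,e'_{n,l}\|\le2\kappa_nt_{n,l+1}+t\sum_{j>n}\kappa_j\le(2\varepsilon_n^2+2\eta_n)\kappa_nt\le\varepsilon_n\kappa_nt.$$

Dividing by $\kappa_nt$ proves (3.4).

**d) The multiplier loses almost nothing in the current direction.** We claim that

$$\langle\zeta_{k_{n,l}}-\zeta_k,\ e_{n,l}\rangle\ge-C\varepsilon_n\qquad\text{for }0\le k\le k_{n,l}.\tag{3.6}$$

Fix $j\ge1$. Let $c$ be the trace of the second component of $u_{1,j}$, and let $c_n=\int b_n^2c\,ds$. The constraints (3.1) pass to the traces, by taking limits along almost every vertical line. Hence $\delta\zeta_j\ge\lambda\varphi(s,c)$ on $\Gamma$.

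On the support of $b_n$ we have $\varphi\ge b_n\psi_n$. On the support of $b_{n+1}$ we have $\varphi\ge b_{n+1}(\hat\psi_n-\kappa_{n+1}^2)$. Since $e_{n,l}\ge0$, Jensen's inequality and then (3.2) give

$$
\begin{aligned}
\tfrac1\lambda\langle\delta\zeta_j,e_{n,l}\rangle
&\ge\cos\theta_{n,l}\,\psi_n(c_n)+\sin\theta_{n,l}\,\hat\psi_n(c_{n+1})-\kappa_{n+1}^2\\
&\ge\kappa_n\int_0^{c_n}\sin\big(\theta_{n,l}-\vartheta_n(t)\big)\,dt-\kappa_n\eta_n\|u_j\|-\kappa_{n+1}^2 .
\end{aligned}
$$

The integrand is nonnegative for $t>t_{n,l+1}$ and nonpositive for $t<0$. Whatever the sign of $c_n$, the integral is therefore at least $-t_{n,l+1}$. Since $\kappa_{n+1}^2\le\kappa_nt_{n,l+1}$, we obtain

$$\tfrac1\lambda\langle\delta\zeta_j,e_{n,l}\rangle\ge-2\kappa_nt_{n,l+1}-\kappa_n\eta_n\|u_j\|.$$

Sum over $k<j\le k_{n,l}$. The first terms contribute at most $2\kappa_nt_{n,l+1}k_{n,l}\le4\varepsilon_n$. By (2.4) and the Cauchy–Schwarz inequality, the second terms contribute at most

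$$C\kappa_n\eta_n\sqrt{k_{n,l}}\le C\eta_n\varepsilon_n^{-l-1}\le C\varepsilon_n.$$

This proves (3.6).

**e) Conclusion.** Set $a_{n,l}=\langle\zeta_{k_{n,l}},e_{n,l}\rangle\in[-1,1]$. By (3.6) with $k=0$, we have $a_{n_0,0}\ge1-C\varepsilon_{n_0}$.

Let $(n',l')$ be the successor of $(n,l)$ among the pairs with $0\le l<L_n$. Because $e_{n,L_n}=e_{n+1,0}$, in all cases

$$e_{n',l'}=\cos\frac{\pi}{2L_n}\,e_{n,l}+\sin\frac{\pi}{2L_n}\,e'_{n,l}.$$

Apply (3.6) at $(n',l')$ with $k=k_{n,l}$, and then (3.4). We find

$$a_{n',l'}\ge a_{n,l}\cos\frac{\pi}{2L_n}-C\varepsilon_n\ge a_{n,l}-C4^{-n}.$$

There are $2^n$ values of $l$ for each $n$. Summing, we get

$$\langle\zeta_{k_{n,0}},b_n\rangle\ge1-C2^{-n_0}\qquad\text{for all }n\ge n_0 .$$

The sequence $(b_n)$ is orthonormal, so its scalar products with the first component of $z_\infty$ tend to $0$. The limit of $\|z_k-z_\infty\|$ exists by step c) of the proof of Theorem 2.1. It is therefore at least $1-C2^{-n_0}$, which exceeds $\gamma$ for large $n_0$. □

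Thus the range $q<2$ in Theorem 2.1 ii) cannot be enlarged. Along the times $k_{n,0}$, a proportion of the initial $L^2$ mass as close to one as we wish concentrates near the Cantor set.

## 4 Applications

### 4.1 Unilateral and Bilateral Obstacles

Let a bounded domain $\Omega$ be decomposed into $\Omega_1$ and $\Omega_2$, with zero values prescribed on $\partial\Omega\cap\partial\Omega_i$ as in [3]. Given $h\in L^2(\Omega)$ and measurable obstacles $\psi_-\le\psi_+$, possibly infinite, consider

$$\min\Big\{\frac12\int_\Omega|\nabla u|^2-\int_\Omega hu:\ u\in H_0^1(\Omega),\ \psi_-\le u\le\psi_+\Big\}.$$

Suppose that this problem has a solution $\bar u\in H^2(\Omega)$. Then $S\ne\emptyset$. Indeed, let $v\in\mathcal X_i$ be admissible. Test the variational inequality with $\bar u+\theta(v-\bar u)$, where $\theta\in C_c^\infty(\Omega_i;[0,1])$ increases to $1$. This gives

$$\int_{\Omega_i}(-\Delta\bar u-h)(v-\bar u)\ge0.$$

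By Green's formula, minus the normal derivative of $\bar u$, taken outward from $\Omega_1$, is a multiplier.

Theorem 2.1 iii) applies for every $\lambda>0$, $r\ge0$ and every starting point. The multipliers converge in $L^2(\Gamma)$ and almost everywhere, and at almost every point they have finite $\rho$-variation for all $\rho>2$. No strict complementarity or uniqueness of the multiplier is needed, and the contact set may meet $\Gamma$ in any way.

### 4.2 Elastic Bodies and Coupled Membranes

By Korn's inequality, the energy of linear elasticity with a bounded, uniformly positive elasticity tensor satisfies (H1). So does the energy of finitely many membranes. Signorini conditions, Tresca friction, and ordering constraints between membranes satisfy (H2).

For these problems, whenever an interface multiplier exists in $L^2(\Gamma)$, Theorem 2.1 ii) gives strong convergence of the computed interface forces in $L^q(\Gamma)$ for all $1\le q<2$. Theorem 3.1 shows that a proof of $L^2$ convergence for any one of them must use more than (H1) and (H2).
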